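# The sharp exponent for degenerate vertices of four-dimensional polytopes, with an application to quasiconvex maximization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the programming problem

$$f(x)\to\max \quad\text{subject to}\quad x\in L, \tag{1.1}$$

where $L\subset E^n$ is a polytope given by $m$ inequalities and $f$ is quasiconvex. Some vertex is optimal, so (1.1) can be solved by listing the vertices. Forgó [1] sought to shorten this "full description method" by using convexity, as Tuy [2] had done, to dispose of many vertices at once. His exact method must wander through degenerate vertices before it can cut, and he names frequent degeneracy as its weakness.

This suggests two questions. How many vertices can be degenerate, that is, lie on more than $n$ facets? Can the listing be avoided even in the worst case? For $n\le3$ there are only $O(m)$ vertices. The first real case is $n=4$, where there can be $m(m-3)/2$ of them and listing takes quadratic time [3].

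Erickson [4] studied the first question in its polar form. He showed that in odd dimensions the number of degenerate vertices can have the largest possible order, and he conjectured that for $n=4$ it cannot be quadratic. Nevo, Santos and Wilson [5] refuted the analogous conjecture for topological spheres. They also constructed 4-polytopes with $\Theta(m^{3/2})$ degenerate vertices and, answering a question of Ziegler, simple 4-polytopes with $\Theta(m^{3/2})$ triangular 2-faces. The best published upper bound known to us for either quantity is $O(m^2)$.

We show that $3/2$ is the true exponent. For every $\varepsilon>0$:

- in a simple 4-polytope with $m$ facets, a family of edges no two of which lie in a common 2-face has $O(m^{3/2+\varepsilon})$ members (Theorem 1);
- a 4-polytope with $m$ facets has $O(m^{3/2+\varepsilon})$ degenerate vertices, and a simple one has $O(m^{3/2+\varepsilon})$ non-quadrilateral 2-faces (Theorem 2);
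- if $n=4$ and $f$ is quasiconvex on all of $E^4$ and semialgebraic of bounded description complexity, then (1.1) can be solved exactly in expected time $O(m^{53/27+\varepsilon})$ on a real RAM (Theorem 3).

By [5], the exponent $3/2$ cannot be lowered in the first two statements. The coefficients of the constraints are arbitrary real numbers. Theorem 1 is the convex case of Kalai's problem on almost disjoint triangles [6].

Sections 2–5 prove Theorem 1. A counterexample would contain a family of triples of facets that is nowhere concentrated. We exclude such families in three stages of increasing generality. Sections 6 and 7 give the applications.

## 2. Spread systems of triples

Fix $\gamma$ with $1/2<\gamma<1$ and put $\delta=2-1/\gamma>0$. All constants in Sections 2–5 may depend on $\gamma$.

A *system* consists of:

(i) three disjoint finite sets $A,B,C$ of linear forms on $E^5$, called its *sides*, any five or fewer forms being linearly independent;

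(ii) a nonempty set $S\subset A\times B\times C$;

(iii) for each $t\in S$, a nonzero vector $q_t$ at which the three members of $t$ vanish and all other forms are positive.

Its *size* is $\min(|A|,|B|,|C|)$. For $S'\subset S$, the *measure* of $S'$ is $\mu(S')=|S'|/|S|$. We write $\alpha,\beta,\chi$ for the fractions of $A,B,C$ occurring in $S'$. The system is *$\lambda$-spread*, where $\lambda\ge1$, if

$$\mu(S')\le\lambda(\alpha\beta\chi)^\gamma\qquad\text{for all } S'\subset S. \tag{2.1}$$

Our aim is to show that $\lambda$-spread systems have bounded size.

A *subsystem* is obtained by shrinking $S$ and keeping $A,B,C$. It has the same size, and it is $(\lambda/\eta)$-spread if its measure is at least $\eta$. Forms that do not occur in $S$ matter only in the denominators of $\alpha,\beta,\chi$, and are otherwise ignored. Applying (2.1) to a single triple shows that $|S|$ is large whenever the size is large.

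We shall often use the following consequence of (2.1) and Cauchy's inequality. If sets $S_i\subset S$ satisfy $\alpha_i\le\eta$, $\sum\alpha_i\le1$ and $\sum\beta_i\le k$, then

$$\sum_i\mu(S_i)\le\lambda\,\eta^{\gamma-1/2}k^{1/2}. \tag{2.2}$$

The same holds for any two sides.

The *pattern* of $(a,b,c)$ at a vector $u$ is the triple of signs of $a(u),b(u),c(u)$. Up to a common change of sign there are four patterns without zeros:

$$(+,+,+),\quad(-,+,+),\quad(+,-,+),\quad(+,+,-). \tag{2.3}$$

**Lemma 1.** For every $\lambda$ there is $\eta>0$ with the following property. Let a $\lambda$-spread system have sufficiently large size, and let $\Lambda$ be a 2-dimensional subspace on which any two forms are independent. Then there are a subsystem of measure at least $\eta$ and three vectors of $\Lambda$ such that the pattern at each vector is constant on the subsystem, and these are three different patterns of (2.3).

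*Proof.* Each form has one zero on the projective line of $\Lambda$. Cut this line, away from the zeros, into at most $3r$ arcs, each containing the zeros of at most a fraction $2/r$ of each side. By (2.2), the triples with two zeros in one arc have measure at most $3\lambda(2/r)^{\gamma-1/2}$. Choose $r$ to make this at most $1/2$.

Classify the other triples by their three arcs and by their pattern at one fixed cut vector. Some class has measure at least $1/(16(3r)^3)$. In this class the pattern at every cut vector is constant. As we go round the line, the three signs change one at a time, which gives three of the patterns (2.3). ∎

## 3. Ordered systems

Let $U\subset E^5$ be a 3-dimensional subspace. Write $[x,y,z]$ for the determinant of the restrictions of three forms to $U$.

A system is *$N$-ordered from $A$ to $B$* if, for a suitable orientation of $U$, the following data exist:

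(i) for each $t\in S$, a nonnegative combination $g_t$ of its members;

(ii) a division of the forms of $A$ occurring in $S$ into $N$ consecutive *blocks*, possibly empty, of at most $2|A|/N$ forms each.

These must satisfy

$$[a,b,g]>0,\qquad[a,a',g]>0 \tag{3.1}$$

for every $g=g_t$, all $a\in A$ and $b\in B$ occurring in $S$, and every $a'$ in a later block than $a$. Then (3.1) also holds for $g$ in the convex hull $G$ of the $g_t$.

A system is *$N$-ordered* if this holds for all six ordered pairs of sides, with the same $U$. The property passes to subsystems.

The forms $a,b,g_t$ of a triple $t$ are independent on $U$ and vanish at $q_t$. So $q_t$ has a nonzero image $z_t$ in the plane $E^5/U$. We order $S$ by the polar angle of $z_t$ in $[0,2\pi)$, breaking ties arbitrarily.

A *wall* is a pair $y,y'\in A$ with $y$ in an earlier block than $y'$. A form of $A$ is *below* the wall if its block precedes that of $y$. It is *above* the wall if its block follows that of $y'$.

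**Lemma 2.** For every wall there are vectors $v_t$ $(t\in S)$ with these properties.

(i) For every linear form $x$, the sequence $x(v_t)$ changes sign at most twice, zeros being ignored.

(ii) If $a$ is below the wall, then $a(v_t)>0$ whenever $t$ contains $y$. If $a$ is above it, then $a(v_t)>0$ whenever $t$ contains $y'$.

(iii) Let $t=(a,b,c)$ and $a(v_t)\ge0$. If $a$ is below the wall, then $b(v_t)<0$. If $a$ is above it, then $b'(v_t)>0$ for every $b'\in B$ occurring in $S$.

*Proof.* Let $W=\ker y\cap\ker y'$. By (3.1), $W\cap U$ is spanned by a vector $w$ with $g(w)>0$ for all $g\in G$. Hence $W$ maps onto $E^5/U$. Choose a linear right inverse $v_0$ and put

$$v(z)=v_0(z)+w\max_{s\in S}\frac{-g_s(v_0(z))}{g_s(w)},\qquad v_t=v(z_t).$$

The function $x(v(z))$ is positively homogeneous and either convex or concave. Thus its negative directions or its positive directions form an arc. This proves (i).

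By construction $\min_s g_s(v_t)=0$. The vector $d=v_t-q_t$ lies in $U$ and satisfies $g_t(d)\ge0$. If $s$ attains the minimum, then $g_s(d)\le0$. Hence $g(d)=0$ for some $g\in G$, and consequently

$$[x_1,x_3,g]\,x_2(d)=[x_2,x_3,g]\,x_1(d)+[x_1,x_2,g]\,x_3(d) \tag{3.2}$$

for any three forms. In each application below the coefficients are positive by (3.1). Also $y(d)=-y(q_t)$ and $y'(d)=-y'(q_t)$.

Suppose $t$ contains $y$ and $a$ is below the wall. Then $y(d)=0>y'(d)$, and (3.2) for $(a,y,y')$ gives $a(v_t)\ge a(d)>0$. The other half of (ii) follows in the same way from $(y,y',a)$.

In (iii) we have $a(d)\ge0$, $y(d)<0$ and $y'(d)<0$. If $a$ is below the wall, (3.2) for $(a,y,b)$ gives $b(v_t)=b(d)<0$. If $a$ is above it, (3.2) for $(y',a,b')$ gives $b'(v_t)\ge b'(d)>0$. ∎

The next lemma is the main step. We subdivide the ordered set of triples by a tree and use Lemma 2 to show that two members of a triple seldom branch at the same level. This concentrates the triples too much for (2.1).

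**Lemma 3.** For every $\lambda$ there is an $N$ such that the $\lambda$-spread $N$-ordered systems have bounded size.

*Proof.* Choose integers $h_0,K,M,K_0$, in this order, with

$$h_0\ge12/\delta,\qquad K^{\delta/6}\ge32^2,\qquad M^{\gamma-1/2}\ge32K^{h_0/2},\qquad 3\lambda\theta^{-1}(2/K_0)^{\delta/2}\le\tfrac14,$$

where $\theta=1/(48M^2)$. Put $\Gamma=K_0(3\cdot2^{K_0})^3$. Choose an integer $J$ with $2^J>64\lambda\Gamma$, and set $h=h_0J$ and $N=M^J$. We derive a contradiction if $|S|\ge\max(K_0,K^h)$.

*Step 1. Light members.* Divide $S$ into $K_0$ intervals, called *windows*, of measure at most $2/K_0$. A form is *heavy* in a window if the window contains more than a fraction $\theta$ of its triples. Otherwise it is *light* there.

Let $\mu_i$ be the measure of the triples in window $i$ whose $A$-member and $B$-member are both heavy there. A weighted geometric mean of (2.1) and the bound $\mu_i\le2/K_0$ gives

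$$\mu_i\le\lambda(2/K_0)^{\delta/2}(\alpha_i\beta_i)^{1/2}.$$

Both $\sum\alpha_i$ and $\sum\beta_i$ are at most $1/\theta$. Summing over the windows and the three pairs of sides, we find that the triples with two heavy members have measure at most $1/4$. After renaming the sides, the set $S_1$ of triples whose $A$-member and $B$-member are both light has measure at least $1/4$.

*Step 2. Indices and walls.* We make the following construction for each of the ordered pairs $(A,B)$, $(A,C)$ and $(B,C)$. We describe it for $(A,B)$.

Call two forms of $A$ equivalent if they occur in exactly the same windows. For each equivalence class, number the blocks meeting it $0,1,2,\dots$ in order. A form in block number $3i+\rho$, where $0\le\rho\le2$, has *index* $i$. Its *type* consists of its class and $\rho$.

For each type and each index $i\ge1$ occurring in it, choose forms $y,y'$ of the class from blocks $3i+\rho-2$ and $3i+\rho-1$. Call this *wall $i$*. Forms of that type are below it if their index is less than $i$, and above it otherwise.

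Write indices with $J$ digits in base $M$. Wall $i$ of the type of $a$ is *relevant to digit $j$ of $a$* if $i$ agrees with the index of $a$ in the first $j-1$ digits and has only zeros after digit $j$. There are at most $M$ such walls. Digit $j$ of $a$ is *dirty* in a window if, for some relevant wall, $a(v_t)<0$ for some triple $t$ of $a$ in that window.

For a fixed wall this happens in at most two windows. Indeed, each such window also contains triples of $y$ and of $y'$. By Lemma 2(ii), the sequence $a(v_t)$ therefore changes sign inside it. Hence each digit of $a$ is dirty in at most $2M$ windows.

The three constructions give each triple three types and $3J$ digits. Count a digit of a triple as dirty if it is dirty in the window of that triple. By lightness, the total number of dirty digits over $S_1$ is at most

$$3J\cdot2M\theta|S|=\frac{J|S|}{8M}.$$

So the triples of $S_1$ with at most $J/M$ dirty digits have measure at least $1/8$. Classify them by their window, their three types, the positions of their dirty digits and the values of those digits. There are at most $\Gamma\,8^JM^{J/M}\le\Gamma16^J$ classes. The largest class $S_2$ satisfies

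$$\mu(S_2)\ge\frac1{8\Gamma16^J}. \tag{3.3}$$

*Step 3. Branching.* Divide $S_2$ into $K^h$ intervals, possibly empty, each of measure at most $2K^{-h}$. Take them, in order, as the leaves of a $K$-ary tree of height $h$. Each node is the union of the leaves below it.

Call $t=(a,b,c)\in S_2$ *lowest for $(A,B)$* if its $(A,B)$-index is minimal among the triples of $b$ in its leaf. Group these triples by the block of $a$. Each $b$ occurs in at most $K^h$ groups, so (2.2) applies. The triples that are lowest for at least one of the three pairs therefore have measure at most

$$3\lambda(2/N)^{\gamma-1/2}K^{h/2}\le6\lambda\,32^{-J}. \tag{3.4}$$

For a form $x$ and an inner node containing triples of $x$, distinguish at most four children:

- the first and the last child containing a triple of $x$;
- for each of our three pairs whose second side contains $x$, a child containing a triple of $x$ whose index for that pair is minimal among the triples of $x$ in the node.

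For a member $x$ of $t$, let $D_x(t)$ be the set of levels at which the path to $t$ enters a child not distinguished for $x$. We claim that if $t=(a,b,c)$ is not lowest for $(A,B)$, then

$$|D_a(t)\cap D_b(t)|\le2J. \tag{3.5}$$

Consider a level in the intersection, and the node containing $t$ at that level. Outside the child containing $t$, the node has a triple $s=(a_1,b,c_1)$ with a smaller index than $t$. It has triples of $a$ on both sides of that child. Choose one, $s'$, on the same side as $s$. For different levels, the pairs $s,s'$ lie in disjoint intervals.

Let $j$ be the first digit at which the indices of $a_1$ and $a$ differ. It is not dirty, since the dirty digits are constant on $S_2$. Obtain $i$ from the index of $a$ by replacing all digits after the $j$th by zeros. Wall $i$ is relevant to digit $j$ of both forms, with $a_1$ below it and $a$ above it. Lemma 2(iii) gives

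$$b(v_s)<0<b(v_{s'}).$$

For fixed $t$, this wall depends only on $j$. By Lemma 2(i), each $j$ arises from at most two levels. This proves (3.5).

The same argument applies to the other two pairs. Thus every triple not counted in (3.4) satisfies

$$|D_a|+|D_b|+|D_c|\le h+6J. \tag{3.6}$$

*Step 4. Counting.* Fix three sets $D_a,D_b,D_c$ satisfying (3.6). There are at most $8^h$ choices. Let $\mu_i$ be the measure of the triples in leaf $i$ having these sets.

A form of $A$ occurs in such triples in at most $4^hK^{|D_a|}$ leaves. So $\sum\alpha_i\le4^hK^{|D_a|}$, and similarly for the other sides. From (2.1) and $\mu_i\le2K^{-h}$ we get

$$\mu_i\le2\lambda K^{-h(1-1/(3\gamma))}(\alpha_i\beta_i\chi_i)^{1/3}.$$

Hölder's inequality and (3.6) now give

$$\sum_i\mu_i\le2\lambda\,4^hK^{-\delta h/3+2J}\le2\lambda\,4^hK^{-\delta h/6}.$$

The sum over all choices of the three sets is at most $2\lambda\,32^{-h}\le2\lambda\,32^{-J}$. With (3.4), this yields $\mu(S_2)\le8\lambda\,32^{-J}$, contrary to (3.3) and the choice of $J$. ∎

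## 4. Separated systems

A system is *separated* if some 3-dimensional subspace $U$, on which any two forms are independent, contains vectors $u_0,u_a,u_b,u_c$ at which all triples have the four patterns (2.3), respectively.

Let $a$ and $b$ be any linear forms having the signs of $A$ and $B$ at these four vectors. Let $g$ satisfy

$$g(u_0)>0,\quad g(u_a)\ge0,\quad g(u_b)\ge0,\quad g(u_c)\le0. \tag{4.1}$$

Then $a,b,g$ are independent on $U$. Indeed, given a linear relation among them, all three terms are nonnegative at one of the four vectors or its negative. So the coefficients of $a$ and $b$ vanish, and then so does that of $g$. The sign conditions define convex sets, so we may orient $U$ to make $[a,b,g]>0$ for all such forms.

Scale the forms to have value 1 at $u_0$. Their restrictions to $U$ become distinct points of an affine plane. Each triple $t$ spans a positively oriented triangle $T_t$.

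**Lemma 4.** For every $\lambda$, the $\lambda$-spread separated systems have bounded size.

*Proof.* *Case 1. All triangles have a common interior point $\varphi$.*

Move $\varphi$ slightly so that it lies on no line through two of the points. Let $g_t$ be the convex combination of the members of $t$ that restricts to $\varphi$. Apply Lemma 1 to the kernel $\Lambda$ of $\varphi$ in $U$.

In the resulting subsystem, forms from any two given sides have equal signs at one of the three vectors and opposite signs at another. Their determinant on $\Lambda$ therefore has constant sign. Hence $[a,b,\varphi]$, $[b,c,\varphi]$ and $[c,a,\varphi]$ have constant signs, even for forms from different triples.

Seen from $\varphi$, each side now lies in an open half-plane and is linearly ordered by angle. So the subsystem is $N$-ordered for every $N$ not exceeding its size. Lemma 3 applies.

*Case 2. The general case.*

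By Case 1 we may assume, for any fixed $\eta>0$, that

$$\mu\{t:\varphi\in\operatorname{int}T_t\}\le\eta\qquad\text{for every point }\varphi. \tag{4.2}$$

Choose $r$ with $\lambda(2/r)^{\gamma-1/2}\le1/4$. We show that, for any $N$, if $\eta$ is small enough and the size is large enough, then some subsystem of measure at least $1/(2r)$ is $N$-ordered from $A$ to $B$.

This suffices. Apply the assertion to the six ordered pairs in turn. The resulting spread constants do not depend on $N$. So we can first choose $N$ by Lemma 3 for the last of them, and then choose $\eta$.

Let $\ell_a$ and $\ell_c$ be the lines formed by the points vanishing at $u_a$ and at $u_c$. For $t=(a,b,c)$, the line $\ell_c$ meets the sides $ca$ and $cb$ of $T_t$ in points $p_t$ and $p'_t$. By moving $u_a$ slightly within $U$, we may assume $p_t(u_a)\ne0$ for all $t$.

Orient $\ell_c$ so that $p<p'$ means $[p,p',c]>0$. This does not depend on $c$. If $t$ and $s$ share the form $c$, then $p_t<p'_s$. Hence the open segments $(p_t,p'_t)$ of all triples of $c$ have a common point $\kappa(c)$. Choose these points distinct. Cut $\ell_c$, away from them, into $r$ pieces containing at most $2|C|/r$ of them each.

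In the same way define points $\kappa(a)$ on $\ell_a$, and cut $\ell_a$ into $N$ pieces containing at most $2|A|/N$ of them each. These pieces define the blocks of $A$.

Discard every triple whose triangle has a cut point, or the point $\ell_a\cap\ell_c$, in its interior. By (4.2), we lose measure at most $(r+N)\eta\le1/4$. For a remaining triple, each of its two open cross-sections lies in a single piece. Also $p_t(u_a)>0$: otherwise $p'_t(u_a)>0$ would put $\ell_a\cap\ell_c$ between $p_t$ and $p'_t$. Thus $p_t$ satisfies (4.1).

Call a remaining triple *first* if its piece of $\ell_c$ is the earliest among the remaining triples with the same $a$. Group the first triples by piece. Different groups have disjoint sets of $A$-members and disjoint sets of $C$-members. By (2.2), their total measure is at most $1/4$.

Hence some piece of $\ell_c$ carries a set $S'$ of remaining triples, none of them first, of measure at least $1/(2r)$. For $t\in S'$, let $g_t$ be the convex combination of its members that restricts to $p_t$. By (4.1), the first inequality of (3.1) holds.

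Let $a$ occur in $S'$, and let $t^*=(a,b^*,c^*)$ be a first triple of $a$. For any $g=p_t$ with $t\in S'$ we have $p_{t^*}<g$, so $[a,g,c^*]>0$. We also have $[a,b^*,g]>0$. Thus $g$ lies strictly inside the angle of $T_{t^*}$ at $a$.

Since $a(u_a)<0<g(u_a)$, the segment $ag$ crosses $\ell_a$ at a point $e$ in the open cross-section of $T_{t^*}$. So $e$ lies in the piece containing $\kappa(a)$. If $e'$ is the corresponding point for $a'$, then $[a,a',g]$ is a positive multiple of $[e,e',g]$. For different blocks, its sign therefore depends only on the order of the two pieces. Numbering the blocks in the appropriate direction gives the second inequality of (3.1). ∎

## 5. General systems

We use the net theorem of Haussler and Welzl [7]. It says that any finite set $F$ of forms on $E^5$ has a subset of $O(r\log r)$ forms meeting every set $\{x\in F:x(u)<0\}$ with more than $|F|/r$ elements. The subdivision below is a simple version of Matoušek's shallow cuttings [8].

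Take such subsets for $A$ and for $B$, with at least five forms in all. Let $Q_r$ be the pointed cone on which the chosen forms are nonnegative. It contains every $q_t$. At most four forms vanish at any nonzero vector. So, for large size,

$$\text{at each nonzero }u\in Q_r,\text{ at most a fraction }2/r\text{ of }A,\text{ and of }B,\text{ is nonpositive.} \tag{5.1}$$

**Lemma 5.** For every $\lambda$, the $\lambda$-spread systems have bounded size.

*Proof.* Apply Lemma 1 to a generic $\Lambda$, and pass to the resulting subsystem, adjusting $\lambda$. One pattern of (2.3) is missing. If it is $(+,+,+)$, adjoin to $\Lambda$ a vector at which all forms are positive; there is one near any $q_t$. The system is then separated, and Lemma 4 applies.

By symmetry we may suppose that $(+,+,-)$ is missing. The triples having this pattern at a given vector form a separated subsystem. By Lemma 4 we may assume, for any fixed $\eta>0$, that

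$$\mu\{t:\ t\text{ has pattern }(+,+,-)\text{ at }u\}\le\eta\qquad\text{for every }u. \tag{5.2}$$

We show that this gives $\mu(S)<1$ for large size.

The cone $Q_r$ is the cone over a simple 4-polytope with $O(r\log r)$ facets. Barycentric subdivision divides it into $k=O((r\log r)^2)$ simplicial cones. Their facets span at most $5k$ hyperplanes. Say that such a hyperplane *splits* $c\in C$ if it meets the convex hull of the vectors $q_t$ of the triples of $c$.

If no hyperplane splits $c$, all these vectors lie in one simplicial cone. Group the triples of the unsplit forms by cone. Different groups have disjoint sets of $C$-members. A form vanishing at $q_t$ is nonpositive at some generator of the cone, so each group has $\alpha,\beta\le10/r$ by (5.1). The total measure of these groups is at most

$$\lambda(10/r)^{2\gamma}k^{1-\gamma}.$$

Since $\gamma>1/2$, we can fix $r$ so that this is at most $1/2$.

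Now fix one of the hyperplanes, $H$, and a second parameter $r'$. The cone $Q_{r'}\cap H$ is the cone over a polytope of dimension at most three. It therefore has at most $k'=O(r'\log r')$ extreme rays. If $H$ splits $c$, then $c$ vanishes at a nonzero vector of this cone. Assign to $c$ an extreme ray, with generator $u$, such that $c(u)\le0$.

Each triple $(a,b,c)$ of such a form belongs to one of three kinds.

- $c(u)=0$. This concerns at most $4k'$ forms $c$, so the measure is at most $\lambda(4k'/|C|)^\gamma$.
- $c(u)<0$, $a(u)>0$ and $b(u)>0$. By (5.2), the measure is at most $k'\eta$.
- $a(u)\le0$ or $b(u)\le0$. Grouping by the ray and using (5.1), we find measure at most $2\lambda(2/r')^\gamma k'^{\,1-\gamma}$.

Choose $r'$, then $\eta$, and then the size so that the sum of the three bounds is less than $1/(10k)$. Summing over $H$ gives $\mu(S)<1$, a contradiction. ∎

We identify each face of a simple polytope with the set of facets containing it. In dimension four, vertices are quadruples, edges are triples and 2-faces are pairs.

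**Theorem 1.** For every $\varepsilon>0$, in a simple 4-polytope with $m$ facets, any family of edges no two of which lie in a common 2-face has $O(m^{3/2+\varepsilon})$ members.

*Proof.* Homogenize the facet inequalities to obtain linear forms on $E^5$. A small perturbation puts them in general position without changing the combinatorial type. A random division of the facets into three sides shows that, for some division, at least $2/9$ of the given triples have one member in each side. With the midpoints of the edges as the vectors $q_t$, these triples form a system.

Among its nonempty subfamilies choose $S^*$ maximizing

$$\frac{|S^*|}{(|A^*||B^*||C^*|)^\gamma},$$

where $A^*,B^*,C^*$ are the sets of forms occurring in $S^*$. With these sides, $S^*$ is 1-spread. By Lemma 5 one side, say $A^*$, has at most $N_0=N_0(\gamma)$ elements. No two triples share a pair, so

$$|S^*|\le|A^*|\min(|B^*|,|C^*|)\le N_0^{1/2}(|A^*||B^*||C^*|)^{1/2}.$$

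The maximal ratio is thus at most $N_0^{1/2}$, and the original family has $O(m^{3\gamma})$ members. Take $\gamma$ close enough to $1/2$. ∎

## 6. Degenerate vertices and non-quadrilateral faces

Consider a simple 4-polytope with $m$ facets. Take a maximal family of edges as in Theorem 1, with $\tau$ members, and *mark* the $3\tau$ pairs contained in them.Every edge contains a marked pair. At most $18\tau$ edges contain two or more. To see this, note that the marked 2-faces of a fixed facet form a planar graph under adjacency.

Call a vertex *regular* if each of its four edges contains exactly one marked pair. Such a vertex has the form $\{a,a',b,b'\}$, with $aa'$ and $bb'$ its only marked pairs. The number $I$ of irregular vertices is $O(\tau)$.

If all vertices of an unmarked 2-face $ab$ are regular, then the facets supplying its sides form marked pairs with $a$ and with $b$ alternately. In particular, the face is not a triangle. So there are at most $6I$ unmarked triangles.

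If there are $V$ vertices, Euler's relation shows that there are $V+m$ two-dimensional faces. Writing $|F|$ for the number of vertices of $F$, we obtain

$$\sum_{F\text{ unmarked}}(|F|-4)\le4V+2I-4(V+m-3\tau)\le2I+12\tau. \tag{6.1}$$

Only triangles contribute negative terms. Hence the unmarked non-quadrilateral faces have total size $O(\tau)$.

Call a vertex *flat* if it is regular and its four unmarked 2-faces are quadrilaterals with regular vertices. We have shown that

$$\text{all but }O(\tau)=O(m^{3/2+\varepsilon})\text{ vertices are flat.} \tag{6.2}$$

**Theorem 2.** Let $\varepsilon>0$.

(i) A simple 4-polytope with $m$ facets has $O(m^{3/2+\varepsilon})$ non-quadrilateral 2-faces.

(ii) Any 4-polytope with $m$ facets has $O(m^{3/2+\varepsilon})$ vertices lying on more than four facets.

*Proof.* Part (i) follows from (6.1), since only $3\tau$ faces are marked.

For (ii), perturb the right-hand sides slightly to obtain a simple polytope with the same $m$ facets, and mark it as above. Each degenerate vertex splits into several vertices, two of which are adjacent. By (6.2), we need only count those for which all the new vertices are flat.

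Two adjacent new vertices can then be written as $\{a,a',b,b'\}$ and $\{x,a,b,b'\}$, with $aa'$ and $bb'$ marked. The degenerate vertex lies on the three distinct facets $x,a,a'$. Three facets of a 4-polytope share at most two vertices. So it is enough to count the triples $(x,a,a')$ arising in this way.

Walk round the marked polygon $aa'$. At each vertex, follow the edge that leaves $a'$, and record the facet $x$ that it enters. Two consecutive flat vertices of the polygon lie on a common quadrilateral $ab$. For both, $x$ supplies the side of this quadrilateral opposite to $a'$. Thus $x$ is constant along each run of flat vertices. There are $3\tau$ marked polygons, and by (6.2) they contain $O(\tau)$ runs altogether. ∎

**Corollaries**

1. Together with [5, Theorems 1.3 and 1.4], Theorem 2 shows that the maximum of each of the two quantities is $m^{3/2+o(1)}$. By (6.1), the same is true in Theorem 1.

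2. By polarity, a 4-polytope with $m$ vertices has $O(m^{3/2+\varepsilon})$ non-simplicial facets. This proves Erickson's conjecture for polytopes.

3. By lifting to a paraboloid, $m$ points of $E^3$ determine $O(m^{3/2+\varepsilon})$ spheres that enclose none of the points and pass through five or more of them, not all coplanar.

## 7. Maximizing a quasiconvex function without listing the vertices

Consider (1.1) with $n=4$, and suppose that

(i) $L$ is nonempty and bounded;

(ii) $f$ is quasiconvex on all of $E^4$;

(iii) the graph of $f$ is defined by a bounded number of polynomial sign conditions of bounded degree.

We use the real RAM, with the usual unit-cost operations on roots of polynomials of bounded degree. We need two published tools.

- An online sequence of $q$ ray-shooting queries in a 4-polytope given by $m$ inequalities can be answered in time $(m+q+(mq)^{2/3})\log^{O(1)}m$, including preprocessing [9].
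- After $O(s^{1+\varepsilon})$ expected preprocessing of $s$ points of $E^6$, one can test whether a semialgebraic set of bounded complexity contains any of them in time $O(s^{5/6+\varepsilon})$ [10].

Raise the right-hand sides by the usual symbolic lexicographic perturbation. This gives a simple polytope $L'$. A *basis* $G$ is a quadruple of constraints with independent outer normals. These normals span its *cone*. Let $x(G)$ solve its four unperturbed equations. If $G$ is a vertex of $L'$, then $x(G)\in L$. For every basis,

$$\psi\cdot x\le\psi\cdot x(G)\qquad(x\in L,\ \psi\in\operatorname{cone}G). \tag{7.1}$$

Put $s=\lceil m^{2/9}\rceil$ and $p=\min(1,4s^{-1}\log m)$.

*Step 1.* Select each constraint independently with probability $p$. Compute the corresponding facets of $L'$, each by a three-dimensional computation in time $O(m\log m)$. Let $V_0$ be the set of their vertices. The components of the graph of $L'$ left after deleting $V_0$ are called *holes*.

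*Step 2.* A *grid* consists of distinct constraints $a_0,\dots,a_k,b_0,\dots,b_l$, where $3\le k,l\le2s+1$, of which exactly $a_0,a_k,b_0,b_l$ are selected. Put

$$G_{ij}=\{a_i,a_{i+1},b_j,b_{j+1}\}\qquad(0\le i<k,\ 0\le j<l).$$

We require that the quadruples with $i\in\{0,k-1\}$ or $j\in\{0,l-1\}$ belong to $V_0$. They form the *frame*, and the others are *inner*. A *connecting edge* is a triple shared by an inner quadruple and a frame vertex.

Find all grids. Each is determined by its corner $G_{00}$ and a pairing of the four constraints there. It can be traced and checked within $V_0$ in time $O(s\log m)$.

*Step 3.* For each grid, choose $\psi_0$ in the interior of the cone of $G_{00}$. Check that all inner quadruples are bases and that none of their cones contains $\psi_0$. If so, find an inner basis maximizing $f(x(G))$. *Accept* the grid if this basis is a vertex of $L'$, which one ray-shooting query decides.

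*Step 4.* Consider the edges that have an end in $V_0$, lie on no selected facet, and are not connecting edges of accepted grids. Follow each by ray shooting. If it enters a hole not yet listed, list that whole hole. If $V_0$ is empty, list all vertices.

*Step 5.* Return the best point $x(G)$ among $V_0$, the listed holes and the best bases of the accepted grids.

**Theorem 3.** Under (i)–(iii), for every $\varepsilon>0$, this method returns an optimal solution in expected time $O(m^{53/27+\varepsilon})$.

*Proof.* *Correctness.* We use a covering-degree argument, similar to the convexity check of [11]. Fix an accepted grid. For generic $\psi$, let $\pi(\psi)$ be the parity of the number of inner cones containing $\psi$.

The connecting edges are exactly the triples contained in an odd number of inner bases, and all of them are edges of $L'$. Hence $\pi$ is constant on the cone of each vertex of $L'$. Its values at adjacent vertices differ exactly when they are joined by a connecting edge.

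By the test in Step 3, $\pi=0$ at $G_{00}$. Connecting edges lie on no selected facet, so $\pi=0$ on the whole frame. Thus $\pi=1$ at the other end of every connecting edge. Since each connecting edge has an end in $V_0$, the function $\pi$ is constant on each hole.

Every unlisted hole is entered by a connecting edge of some accepted grid. Its cones are therefore covered by the inner cones of that grid. So the cones of $V_0$, of the listed holes and of the accepted inner bases cover $E^4$. By (7.1), the convex hull of the corresponding points $x(G)$ contains $L$. The returned point is feasible and is best among them. By quasiconvexity, it is optimal.

*The listed holes.* Mark $L'$ as in Section 6; the marking is used only in the analysis. A *hook* is a path that runs for at most $s$ steps along one marked polygon, and then for at most $s$ steps along another. Call a vertex *good* if all hooks starting there contain only flat vertices, and both marked polygons through it have more than $2s+2$ vertices.

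Stop a hook at its first non-flat vertex and reverse it. It is then determined by that vertex, two lengths and a bounded number of choices of direction. The short marked polygons have $O(\tau s)$ vertices in all. Hence only $O(\tau s^2)$ vertices fail to be good.

Let $\{a_0,a_1,b_0,b_1\}$ be a good vertex outside $V_0$, with marked pairs $a_0a_1$ and $b_0b_1$. Walking along its marked polygons gives distinct facets $a_i,b_j$, for $-s\le i,j\le s+1$. Define $G_{ij}$ as before. By induction outward, every $G_{ij}$ with $|i|,|j|\le s$ is a flat vertex. For example, if $i,j\ge0$, then $G_{i+1,j+1}$ completes the quadrilateral through $G_{i+1,j}$, $G_{ij}$ and $G_{i,j+1}$, and it lies on a hook.

With probability at least $1-4m^{-4}$, a selected facet occurs in each of the four directions. The nearest ones bound a grid whose inner quadruples form exactly the hole of our vertex. This grid is accepted, and all edges leaving the hole are connecting edges. So the hole is not listed.

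Since $V_0$ has expected size $O(pm^2)$, the expected number of ray-shooting queries is

$$O(pm^2+\tau s^2)=O(m^{35/18+\varepsilon}).$$

By Jensen's inequality, their expected cost is $O(m^{53/27+\varepsilon})$.

*The grids.* For a fixed row $i$, the first two tests of Step 3 depend only on the directions of the normals of $b_j$ and $b_{j+1}$. The point $x(G_{ij})$ depends only on the plane in which these two hyperplanes meet. Each of these data has six parameters, in one of finitely many charts. So one range query performs either test for a whole row, and one query decides whether the row improves on the best value so far.

Process the rows in random order, scanning only those that give an improvement. Their expected number is $O(\log s)$. A grid thus costs $O(s^{11/6+\varepsilon})$. Each corner lies on two selected facets, so the expected number of grids traced is $O(p^2m^2)$. Their total expected cost is

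$$O(m^{2+\varepsilon}s^{-1/6})=O(m^{53/27+\varepsilon}).$$

Step 1 has the smaller expected cost $O(pm^2\log m)$. ∎

**Corollary.** For $m$ points $p_i\in E^3$, a largest ball with no $p_i$ in its interior and with centre in their convex hull $Q$ can be found in expected time $O(m^{53/27+\varepsilon})$.

Indeed, it suffices to maximize $|x|^2-y$ subject to $x\in Q$ and $2p_i\cdot x-|p_i|^2\le y\le Y$, where $Y$ is large.

## 8. Computational considerations

The results are asymptotic. The constants obtained in Sections 3–5 grow very quickly as $\varepsilon$ decreases, and the method of Section 7 has not been implemented. We do not know whether $\varepsilon$ can be removed from Theorems 1 and 2. Nor do we claim that the exponent $53/27$ in Theorem 3 is optimal.

The restriction on the dimension is essential in Lemma 2, where $E^5/U$ must be a plane. In dimension five there can already be quadratically many degenerate vertices [4]. The sharp exponent in higher even dimensions is not determined here.
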